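# ALMOST EVERYWHERE ASYMPTOTIC NORMALITY OF SMOOTHED TRANSPORT RANKS AND RANK NEIGHBOR REGRESSION ESTIMATES FOR COMPACTLY SUPPORTED DENSITIES

Claude

*Autonomous unpublished manuscript*

> Let $X$ be a bounded random vector in $\mathbb R^d$, $d\ge2$, with an arbitrary density, and define ranks by optimal transport to the uniform distribution on a convex body. We show that at almost every point of positive density the empirical rank function has the derivative of its population counterpart on all scales $a_n\to0$ with $na_n^d\to\infty$. If $na_n^d/(\log n)^2\to\infty$, its kernel smoothed version, centered at the mean, is asymptotically Gaussian there (for $d=2$ this refers to the increments). The regression estimate based on neighbors in the smoothed ranks is then asymptotically normal about a nonrandom centering whenever $\mathbb E(Y^2)<\infty$, with a variance free of the distribution of $X$. Neither the density nor the regression function need be continuous or bounded.

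*AMS 2020 subject classifications.* Primary 62G08, 62G20; secondary 49Q22, 35J96.

*Key words and phrases.* Nearest neighbor estimates, multivariate ranks, optimal transport, Monge–Ampère equation, asymptotic normality.

## Introduction and main results

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of $(X,Y)$, where $X\in\mathbb R^d$ has distribution $\mu$ and $Y$ is real. We wish to estimate $m(x_0)=\mathbb E(Y\mid X=x_0)$ while assuming as little as possible about $\mu$ and $m$.

For $d=1$, Yang (1981) studied the estimate

$$(na_n)^{-1}\sum_{i=1}^nY_i\,K\Big(\frac{F_n(x_0)-F_n(X_i)}{a_n}\Big),$$

where $F_n$ is the empirical distribution function. Stute (1984) proved its asymptotic normality about a nonrandom centering at $\mu$-almost every $x_0$, with limit variance

$$\sigma_0^2=\operatorname{Var}(Y\mid X=x_0)\int K^2(u)\,du .$$

Apart from conditions on $K$ and $a_n$, he needed only that $\mu$ has no atoms and that $\mathbb E(Y^2)<\infty$. The reason is that the local oscillations of $F_n$ can be controlled without any regularity of $\mu$ (Stute, 1982). His closing remark points to the obstacle for $d>1$: coordinatewise ranks make the marginals uniform, but not the joint distribution.

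Optimal transport does make the joint distribution uniform. The resulting ranks were introduced by Chernozhukov, Galichon, Hallin and Henry (2017), and nearest neighbor weights derived from transport appear in del Barrio, González Sanz and Hallin (2022). Ghosal and Sen (2022) obtained consistency of the ranks, and rates under conditions on the population map. Manole, Balakrishnan, Niles-Weed and Wasserman (2023) proved a pointwise central limit theorem for a kernel plug-in map between smooth positive densities on the torus. Under regularity assumptions and for $d\le3$, González-Sanz, Mordant and Sheng (2026) and Kono (2026) obtained root-$n$ limits for potentials and for functionals of the transport.

For $d>1$, however, empirical ranks are not a change of variables in a uniform empirical process. They solve a nonlinear equation which degenerates when the density is rough. To our knowledge, no local limit theory has been available without smoothness. In this paper we give one, valid wherever the population rank function has a nonsingular derivative.

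Throughout, $d\ge2$ and **$X$ is bounded**. The kernel $K$ is a nonnegative, even $C^\infty$ function with compact support and integral one, and $K_a(u)=a^{-d}K(u/a)$. We assume

$$a_n\to0,\qquad k_n\equiv na_n^d\to\infty .$$

Fix a compact convex set $\Omega$ of volume one. For each compactly supported probability $\nu$ there is a convex function $\phi_\nu$ on $\Omega$, unique up to a constant, whose gradient carries Lebesgue measure into $\nu$ (Brenier, 1991). Put

$$\psi_\nu(x)=\max_{u\in\Omega}\,\{u\cdot x-\phi_\nu(u)\},\qquad\psi=\psi_\mu .$$

The population rank function is $\nabla\psi$. If $\nu$ is concentrated on finitely many atoms $x_i$, then

$$\phi_\nu(u)=\max_i\,(u\cdot x_i-c_i),\qquad c_i=\psi_\nu(x_i),\tag{1}$$

and (1) defines $\phi_\nu$ on all of $\mathbb R^d$.

Let $\mu_n$ be the empirical distribution of $X_1,\dots,X_n$. The *empirical rank* $R_n(x)$ is a maximizer of $u\cdot x-\phi_{\mu_n}(u)$ over $\Omega$, that is, a subgradient of $\psi_{\mu_n}$ at $x$. The *smoothed rank* $\hat R_n(x)$ is a maximizer of $u\cdot x-(K_{a_n}*\phi_{\mu_n})(u)$ over $\Omega$. Any measurable choices depending only on the $X$-sample will do.

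Call $x_0$ *regular* if $\psi$ has a second order Taylor expansion at $x_0$ with a positive definite Hessian $A$. By Alexandrov's theorem an expansion exists Lebesgue almost everywhere. Where it exists, $\det A$ is the derivative of $\mu$ with respect to Lebesgue measure, by (M1) below. Hence *if $X$ has a density, $\mu$-almost every point is regular.*

**THEOREM 1.** *Let $x_0$ be regular, and let $R_n^*$ be $R_n$ or $\hat R_n$. For each $T<\infty$,*

$$\sup_{|z|\le T}\Big|\frac{R_n^*(x_0+a_nz)-R_n^*(x_0)}{a_n}-Az\Big|\to0\quad\text{in probability.}$$

*The convergence is almost sure if*

$$k_n/(\log n)^2\to\infty.\tag{2}$$

To describe the fluctuations, let $W$ be standard white noise on $\mathbb R^d$, and put

$$V=K*V_A,\qquad V_A(u)=\frac{u}{|S^{d-1}|\,(\det A)^{1/2}\,(u^{\mathsf T}A^{-1}u)^{d/2}} .$$

**THEOREM 2.** *Let $x_0$ be regular, assume (2), and put*

$$Z_n(z)=(na_n^{d-2})^{1/2}\big[\hat R_n(x_0+a_nz)-\mathbb E\hat R_n(x_0+a_nz)\big].$$

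*Then, in distribution with respect to uniform convergence on compact sets,*

$$Z_n(z)\to\int V(Az-u)\,W(du)\qquad\text{if }d\ge3,$$

$$Z_n(z)-Z_n(0)\to\int[V(Az-u)-V(-u)]\,W(du)\qquad\text{if }d=2 .$$

We return to regression. With weights

$$K_i=K\Big(\frac{R_n^*(x_0)-R_n^*(X_i)}{a_n}\Big),$$

let $m_n(x_0)$ be either the local average $\sum K_iY_i/\sum K_i$ or the local linear estimate, which is the value at $x_0$ of the weighted least squares affine fit of the $Y_i$ to the $X_i$. An undefined estimate is set equal to zero. Let $\tilde m_n(x_0)$ be the same statistic with $m(X_i)$ in place of $Y_i$. Let $\bar m_n(x_0)$ be the corresponding nonrandom fit of $m$ in $L^2(\mu)$, with weight function $K((\mathbb E\hat R_n(x_0)-\mathbb E\hat R_n(x))/a_n)$.

**THEOREM 3.** *Let $\mathbb E(Y^2)<\infty$. The following holds at $\mu$-almost all regular $x_0$, and thus $\mu$-almost everywhere if $X$ has a density. For either choice of $R_n^*$,*

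$$k_n^{1/2}[m_n(x_0)-\tilde m_n(x_0)]\to N(0,\sigma_0^2)\quad\text{in distribution.}\tag{3}$$

*If $R_n^*=\hat R_n$ and (2) holds, then also*

$$k_n^{1/2}[m_n(x_0)-\bar m_n(x_0)]\to N(0,\sigma_0^2)\quad\text{in distribution.}\tag{4}$$

Centering at $m(x_0)$ calls for smoothness of $m$, but still for none of the density.

**COROLLARY.** *Let $x_0$ be as in Theorem 3, with either choice of $R_n^*$. If $m$ is differentiable at $x_0$ and $na_n^{d+2}$ is bounded, (3) holds with $m(x_0)$ in place of $\tilde m_n(x_0)$. If $m$ has a second order Taylor expansion at $x_0$ and $(na_n^{d+4})^{1/2}\to c<\infty$, the local linear estimate satisfies*

$$k_n^{1/2}[m_n(x_0)-m(x_0)]\to N\Big(\frac c2\int u^{\mathsf T}A^{-1}D^2m(x_0)A^{-1}u\,K(u)\,du,\ \sigma_0^2\Big).$$

The closest analytic work is that of Goldman, Huesmann and Otto (2021), who treat measures that are quantitatively close to uniform across a range of scales. At a regular point no rate of approach to uniformity is available, and the errors made by comparing $\psi_{\mu_n}$ with a quadratic need not be summable over the scales. We compare it with $\psi$ itself. This is made possible by Lemma 2. It says that the difference of two nearly quadratic potentials with the same masses is nearly harmonic *relative to its own size*, however small that size is.

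## Lemmas and proofs

Write $q(x)=|x|^2/2$, and let $B_r$ be the open ball of radius $r$ about $0$. The Monge–Ampère measure of a convex function $v$ is $Mv(E)=|\partial v(E)|$. Since $\partial\psi_\nu(E)$ and $\{\nabla\phi_\nu\in E\}$ differ by a null set, $M\psi_\nu=\nu$. We use the following facts; see Gutiérrez (2001), Chapter 1, and Figalli (2017), Chapter 2.

**(M1)** Locally uniform convergence of convex functions implies vague convergence of their measures. Also, $M(v+v')\ge Mv+Mv'$.

**(M2)** Let $v,v'$ be convex and continuous on a closed ball, and let $G$ be an open set contained in it. If $v\le v'$ in $G$ with equality on $\partial G$, then $Mv(G)\ge Mv'(G)$. If $Mv\le Mv'$ in $G$, then $v-v'$ attains its minimum over $\bar G$ on $\partial G$.

**(M3)** On a ball, $Mv=\nu$ has a unique convex solution for each finite measure $\nu$ and given continuous boundary values. On $B_1$, with zero boundary values, $|v(x)|^d\le C(1-|x|)\nu(B_1)$.

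The Brunn–Minkowski inequality, applied to subdifferentials, gives

$$M(v+v')(\{x\})^{1/d}\ge Mv(\{x\})^{1/d}+Mv'(\{x\})^{1/d}.\tag{5}$$

For a signed measure $\sigma$, let $\|\sigma\|_*$ be the supremum of $\int\zeta\,d\sigma$ over all 1-Lipschitz $\zeta$ supported in $B_1$.

**LEMMA 1.** *Let $v,v'$ be convex and continuous on $\bar B_1$ and equal on $\partial B_1$. If $Mv(B_1)$, $Mv'(B_1)$ and $\sup|v|$ are at most $\Lambda$, then*

$$\sup|v-v'|^{d^2+3d+1}\le C(d,\Lambda)\,\|Mv-Mv'\|_* .$$

**PROOF.** Let $Mv_0=Mv$ with $v_0=0$ on $\partial B_1$. By (M1) and (M2), $v\ge v'+v_0$. The same argument with the roles interchanged, together with (M3), gives $|v-v'|\le C(1-|x|)^{1/d}$. In particular, both functions are bounded by $C$.

We may suppose that $\lambda\equiv\sup|v-v'|=\max(v'-v)>0$. Put

$$\zeta=\big(v'+\tfrac14\lambda(|x|^2-2)-v\big)_+ .$$

On the support of $\zeta$ we have $v'-v\ge\lambda/4$, and hence $1-|x|\ge c\lambda^d$. By convexity, $\zeta$ is therefore $C\lambda^{-d}$-Lipschitz. As $\max\zeta\ge\lambda/2$, we get $\int\zeta\,dx\ge c\lambda^{1+d(d+1)}$.

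For $G=\{\zeta>t\}$, $t>0$, (M1) and (M2) yield $Mv(G)\ge Mv'(G)+(\lambda/2)^d|G|$. Integration over $t$ gives

$$C\lambda^{-d}\|Mv-Mv'\|_*\ge(\lambda/2)^d\int\zeta\,dx,$$

which is the assertion. □

The next proof uses the relaxed limits of Barles and Perthame (1987), perturbed test functions in the manner of Evans (1989), and contact sets as in Caffarelli and Gutiérrez (1997) and Savin (2007). Inequality (5) takes the place of ellipticity.

**LEMMA 2.** *Let $v_j,v_j'$ be convex functions on an open ball $B$, both tending to $q$ locally uniformly. Assume that $\nu_j=Mv_j$ has finite support and that*

$$Mv_j'=(1+\eta_js_j)\nu_j,$$

*where $0<\eta_j\to0$ and $s_j-s\to0$ uniformly on the support of $\nu_j$, for some $s\in C^\infty(\mathbb R^d)$. If the functions $w_j=(v_j'-v_j)/\eta_j$ are uniformly bounded, a subsequence converges locally uniformly to a solution of $\Delta w=s$.*

**PROOF.** Pass to a subsequence along which the closures of the graphs of $w_j$ converge in the Hausdorff metric. Let $\underline w(x)$ and $\overline w(x)$ be the lowest and highest points of the limit set above $x\in B$. These functions are lower and upper semicontinuous, respectively.

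We first show that $\Delta\underline w\le s$ in the viscosity sense. Suppose that $P$ is a quadratic polynomial, that $\underline w-P$ has a strict local minimum at $x_1$, and that $\Delta P>b>s(x_1)$. Take a small ball $B'$ about $x_1$ such that on $\bar B'$ the minimum is strict and $s<b$. Fix $\tau>0$ so small that $q+\tau P$ is convex and

$$\kappa\equiv\det(I+\tau D^2P)^{1/d}\ge1+\tau b/d .$$

Let $z_j$ solve $Mz_j=\kappa^d\nu_j$ in $B'$, with $z_j=q+\tau P$ on $\partial B'$. Since $\nu_j$ tends vaguely to Lebesgue measure, Lemma 1 shows that $z_j\to q+\tau P$ uniformly on $\bar B'$. With $t_j=\eta_j/\tau$, put $y_j=(1-t_j)v_j+t_jz_j$. By (5), for large $j$,

$$My_j\ge(1+\eta_jb/d)^d\nu_j\ge(1+\eta_jb)\nu_j\ge Mv_j'\quad\text{in }B'.$$

Hence, by (M2),

$$(v_j'-y_j)/\eta_j=w_j-(z_j-v_j)/\tau=w_j-P+o(1)$$

attains its minimum over $\bar B'$ on $\partial B'$. In the limit this contradicts the strict minimum at $x_1$. Interchanging $v_j$ and $v_j'$ gives $\Delta\overline w\ge s$.

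Thus, if $w_0$ is a smooth solution of $\Delta w_0=s$, then $\overline w-w_0$ is subharmonic and $\underline w-w_0$ is superharmonic. In particular $\overline w-\underline w$ is nonnegative and subharmonic. It suffices to show that it vanishes almost everywhere. The sub-mean value inequality then makes it vanish everywhere, and the lemma follows.

Fix a ball $B'$ with closure in $B$, and a large number $\Lambda$. Let $B''$ be the concentric closed ball whose radius is smaller by $\Lambda^{-1/4}$. For large $j$ and $\xi\in B''$, the function

$$w_j(x)+\Lambda v_j(x)-\Lambda\xi\cdot x$$

differs on $\bar B'$ from $\Lambda|x-\xi|^2/2-\Lambda|\xi|^2/2$ by at most a constant independent of $\Lambda$. Its minimizers over $\bar B'$ therefore lie in $B'$. Let $E_j$ be the compact set of all these minimizers, $\xi\in B''$, and let $\Gamma_j$ be the convex envelope of $w_j+\Lambda v_j$ on $\bar B'$. Then $M\Gamma_j(E_j)\ge\Lambda^d|B''|$.

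The convex function $\eta_j\Gamma_j+(1-\Lambda\eta_j)v_j$ lies below $v_j'$ and touches it on $E_j$. On $E_j$ its measure is therefore at most $Mv_j'$. Using (M1) off the atoms of $\nu_j$ and (5) at the atoms, we obtain $M\Gamma_j\le(\Lambda+C)^d\nu_j$ on $E_j$. Consequently

$$\nu_j(E_j)\ge\Big(\frac{\Lambda}{\Lambda+C}\Big)^d|B''| .$$

Define $E_j'$ likewise, with $v_j$ and $v_j'$ interchanged. Since $\nu_j(B')\to|B'|$, we have $\liminf\nu_j(E_j\cap E_j')\ge|B'|-\delta(\Lambda)$, where $\delta(\Lambda)\to0$ as $\Lambda\to\infty$. The two minimizing properties and the uniform Lipschitz continuity of $v_j,v_j'$ on $B'$ give

$$|w_j(y)-w_j(x)|\le C\Lambda|y-x|,\qquad x\in E_j\cap E_j',\quad y\in B'.$$

Let $E$ be a Hausdorff limit point of the sets $E_j\cap E_j'$. Then $|E|\ge|B'|-\delta(\Lambda)$, and the last display shows that $\overline w=\underline w$ on $E\cap B'$. Now let $\Lambda\to\infty$. □

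We iterate this by the compactness method of Avellaneda and Lin (1987). Put

$$[w]_r=r^{-2}\inf_{\ell\text{ affine}}\ \sup_{B_r}|w-\ell| .$$

Choose $C_0=C_0(d)$ such that $[w]_\theta\le C_0-1$ whenever $\theta\le1/4$ and $w$ is harmonic and bounded by one in $B_1$. For each such $\theta$ there is $\varepsilon(\theta)>0$ with the following property. If $v,v'$ are convex on $B_r$, $Mv=Mv'$ has finite support, and $[v-q]_r,[v'-q]_r\le\varepsilon(\theta)$, then

$$[v'-v]_{\theta r}\le C_0[v'-v]_r.\tag{6}$$

Indeed, take $r=1$ and a sequence of counterexamples with $\varepsilon\to0$. After subtraction of affine functions, Lemma 2 applies with $\eta_j=[v_j'-v_j]_1$ and $s_j=0$, and contradicts the choice of $C_0$.

From now on $x_0$ is a fixed regular point. Translate so that $x_0=0$ and $\nabla\psi(0)=0$, and take $\psi(0)=0$. With $t=(\det A)^{1/d}$, substitute $t(A/t)^{1/2}x$ for $x$ and $(A/t)^{-1/2}u$ for $u$. This preserves optimality of the transport, volumes in $\Omega$, and our assumptions on $K$. We may thus assume

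$$\psi(x)=q(x)+o(|x|^2).$$

Undoing the substitution produces the formulas with general $A$. By (M1), $r^{-d}\mu(r\,\cdot)$ tends vaguely to Lebesgue measure as $r\to0$, and $\mu(B_r)\le Cr^d$ for all $r$. Let $|X|\le D$, and write $a=a_n$, $k=k_n$. Constants may depend on $\mu$, $x_0$, $\Omega$ and $K$.

Put $\gamma_0=1/(4d+4)$. Let $\mathcal G_n$ be the set of finitely supported probabilities $\nu$ on $\bar B_D$ such that

$$\|r^{-d}(\nu-\mu)(r\,\cdot)\|_*\le C_1(nr^d)^{-\gamma_0}\quad\text{for all }r\in2^{\mathbb Z}\cap[a,8D].$$

Observe that $\mathcal G_n$ is convex.

**LEMMA 3.** *For a suitable $C_1$, $\mathbb P(\mu_n\notin\mathcal G_n)\le C\exp(-ck^{1/2})$. There are $\gamma,r_0>0$ such that, for all large $n$ and all $\nu\in\mathcal G_n$,*

$$[\psi_\nu-\psi]_r\le C(nr^d)^{-\gamma},\qquad a\le r\le r_0 .$$

**PROOF.** With $N=nr^d$, divide $B_r$ into at most $CN^{d\gamma_0}$ sets of diameter at most $rN^{-\gamma_0}$. By Bernstein's inequality, $\mu_n$ and $\mu$ differ on any one of them by more than $r^dN^{-1/4}$ with probability at most $2\exp(-cN^{1/2})$. If this happens for none, the norm in question is at most $C(N^{d\gamma_0-1/4}+N^{-\gamma_0})=2CN^{-\gamma_0}$. Summing over $r$ proves the first claim.

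Delalande and Mérigot (2023) showed that, for probabilities on a fixed compact set,

$$\|\nabla\phi_\nu-\nabla\phi_\mu\|_{L^2(\Omega)}\le C\,d_1(\nu,\mu)^{1/6},$$

where $d_1$ is the Wasserstein distance of order one. On $\mathcal G_n$ the largest admissible $r$ gives $d_1(\nu,\mu)\le Cn^{-\gamma_0}$. The potentials are $D$-Lipschitz. So Poincaré's inequality and conjugation yield, for a suitable choice of additive constants,

$$\sup|\psi_\nu-\psi|\le\sup_\Omega|\phi_\nu-\phi_\mu|\le Cn^{-\gamma}.\tag{7}$$

Here $\gamma=\gamma(d)>0$, and we take $\gamma\le\gamma_0/(d^2+3d+1)$.

Choose a power of two $\theta\le1/4$ with $\theta^{-d\gamma}\ge2C_0$. Then choose a power of two $r_0\le D$ with $[\psi-q]_r\le\varepsilon(\theta)/2$ for $r\le r_0$. Put

$$r_j=\theta^jr_0,\qquad\delta_j=(nr_j^d)^{-\gamma},\qquad e_j=[\psi_\nu-\psi]_{r_j}.$$

For $r_j\ge a$, let $v$ solve $Mv=\nu$ in $B_{r_j}$, with $v=\psi$ on the boundary. The condition defining $\mathcal G_n$ at radius $2r_j$ gives $\nu(B_{r_j})\le Cr_j^d$. Lemma 1, rescaled, then gives $|v-\psi|\le Cr_j^2\delta_j$. Provided that $e_j$ and $C\delta_j$ are at most $\varepsilon(\theta)/2$, we may apply (6) to $v$ and $\psi_\nu$ and obtain

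$$e_{j+1}\le C_0e_j+C_2\delta_j .$$

By (7), $e_0\le C_3\delta_0$ for some $C_3\ge C_2$. Since $\delta_{j+1}\ge2C_0\delta_j$, induction gives $e_j\le C_3\delta_j$. The proviso holds at each step because $\delta_j\le k^{-\gamma}\to0$. Intermediate radii cost a factor $\theta^{-2}$. □

Let $\nu_n\in\mathcal G_n$ and $a_n\le r_n\to0$. Here and in Lemmas 4 and 6, $n$ may run through a subsequence. By Lemma 3 there are affine functions $\ell_n$, with slopes $b_n$, such that

$$r_n^{-2}(\psi_{\nu_n}-\ell_n)(r_ny)\to q(y)\quad\text{locally uniformly on }\mathbb R^d.\tag{8}$$

The conjugates then converge too. That is, the sets $(\Omega-b_n)/r_n$ eventually contain any given ball, and, up to additive constants,

$$r_n^{-2}\phi_{\nu_n}(b_n+r_nu)\to q(u)\quad\text{locally uniformly.}\tag{9}$$

In both (8) and (9) the subgradients converge locally uniformly to the identity. Moreover, $r_n^{-d}\nu_n(r_n\cdot)$ tends vaguely to Lebesgue measure.

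Next we linearize. For finitely supported $\nu$, the cells $\Omega_i=\partial\psi_\nu(x_i)$ divide $\Omega$ into convex sets of volumes $\nu(\{x_i\})$. Let $F_{ij}$ be the $(d-1)$-dimensional area of $\Omega_i\cap\Omega_j$, $i\ne j$, and call $x_i,x_j$ neighbors if $F_{ij}>0$. For a function $g$ on the atoms, with values $g_i$, put

$$Lg(x_i)=\frac1{|\Omega_i|}\sum_{j\ne i}\frac{F_{ij}}{|x_i-x_j|}(g_j-g_i),\qquad\mathcal E(g)=\sum_{i<j}\frac{F_{ij}}{|x_i-x_j|}(g_j-g_i)^2 .$$

The operator $L$ is self-adjoint in $L^2(\nu)$. The neighbor graph is connected, so the kernel of $L$ consists of the constants. As long as the cell volumes are positive, they are $C^1$ functions of the vector $c$ in (1), with derivative $|\Omega_i|Lg(x_i)$ in the direction $g$ (Gu, Luo, Sun and Yau, 2016).

By (8) and (9), for each fixed $T$ and large $n$, the atoms of $\nu_n$ in $B_{Tr_n}$ have their cells in the interior of $\Omega$, and their neighbors within distance $o(r_n)$. The outer normal of $\Omega_i$ on $\Omega_i\cap\Omega_j$ is $n_{ij}=(x_j-x_i)/|x_j-x_i|$, and $\sum_jF_{ij}n_{ij}=0$ for an interior cell. Hence $L$ annihilates affine functions at these atoms.

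For functions defined only at atoms, suprema and locally uniform convergence will refer to the atoms.

**LEMMA 4.** *Let $\nu_n,r_n$ be as in (8), let $U$ be open, and let $s\in C^\infty(\mathbb R^d)$. Suppose that, locally uniformly in $y\in U$, $r_n^{-2}g_n(r_ny)$ is bounded and $(Lg_n)(r_ny)\to s(y)$. Then a subsequence of $r_n^{-2}g_n(r_n\cdot)$ converges locally uniformly to a solution of $\Delta w=s$ in $U$.*

**PROOF.** It suffices to treat a ball $B$ with closure in $U$. Set $g_n=0$ outside $r_nB'$, where $B'$ is a slightly larger ball. For large $n$ this does not change $Lg_n$ in $r_nB$.

Now replace $c$ in (1) by $c+\eta g_n$. The conjugate changes everywhere by at most $\eta\max|g_n|$. For small $\eta$ it changes by exactly $\eta g_n$ at the atoms, and its measure becomes $(1+\eta Lg_n+o(\eta))\nu_n$. Let $\eta=\eta_n$ tend to zero fast enough, rescale as in (8), and apply Lemma 2. □

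The part of $\nu$ far from $x_0$ is controlled by the next bound. Its proof rests on a discrete relative of the Sobolev inequalities of Tian and Wang (2008).

**LEMMA 5.** *For every finitely supported probability $\nu$ on $\bar B_D$ and every $g$,*

$$\max g-\min g\le C(\Omega,D)\max|Lg| .$$

**PROOF.** Let $f\ge0$ vanish on atoms of total mass at least $1/2$, and let $\bar f=f_i$ on $\Omega_i$. The total variation of $\bar f^2$ inside $\Omega$ is $J=\sum_{i<j}F_{ij}|f_i^2-f_j^2|$. The Sobolev and trace inequalities for functions of bounded variation give

$$\|\bar f^2\|_{d/(d-1)}+\int_{\partial\Omega}\bar f^2\le CJ .$$

Write $|x_j-x_i|=n_{ij}\cdot(x_j+x_i)-2n_{ij}\cdot x_i$, and note that $|\sum_jF_{ij}n_{ij}|$ is at most the area of $\Omega_i\cap\partial\Omega$. Since $n_{ji}=-n_{ij}$,

$$\sum_if_i^2\sum_jF_{ij}|x_j-x_i|\le2DJ+2D\int_{\partial\Omega}\bar f^2\le CJ .$$

By the Cauchy–Schwarz inequality, $J^2\le CJ\,\mathcal E(f)$. Thus $\|\bar f\|_{2d/(d-1)}^2\le C\mathcal E(f)$.

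Assume $|Lg|\le1$, and let $t_0$ be a $\nu$-median of $g$. For $t\ge t_0$, put $f=(g-t)_+$ and $I(t)=\int f\,d\nu$. Then $\mathcal E(f)\le-\int fLg\,d\nu\le I(t)$, so Hölder's inequality gives

$$I(t)\le C\,\nu(g>t)^{1+1/d}.$$

Hence $I(t_0)\le C$ and $I'\le-cI^{d/(d+1)}$ almost everywhere. It follows that $I$ vanishes at $t_0+C$. The same argument applies to $-g$. □

Put $\beta=3/2$ if $d=2$ and $\beta=d-5/4$ if $d\ge3$, and let

$$T_n=a^{-9/10},\qquad\omega_n(y)=(1+\min(|y|,T_n))^{-\beta}.$$

In both cases $9\beta/5>d$. Since $\mu(B_r)\le Cr^d$, summation over dyadic annuli gives

$$\limsup_n\ a^{-d}\,\mathbb E\big[\omega_n(X/a)^2\,1_{\{|X|>Sa\}}\big]\le CS^{d-2\beta}\to0\quad\text{as }S\to\infty.\tag{10}$$

**LEMMA 6.** *Let $\nu_n\in\mathcal G_n$. Let $s_n$ vanish outside $B_{Ta}$ for some fixed $T\ge1$, and let $s_n(a\,\cdot)\to s\in C_c^\infty$ uniformly. Assume $\int s_n\,d\nu_n=0$ and, if $d=2$, also $\int xs_n(x)\,\nu_n(dx)=0$. Define $h_n(y)=a^{-2}g_n(ay)$, where $Lg_n=s_n$ and $\int g_n\,d\nu_n=0$. Then $|h_n|\le C\omega_n$, and $h_n$ converges locally uniformly to the solution of $\Delta h=s$ which vanishes at infinity.*

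**PROOF.** We first bound $h_n$ in the mean, by duality. Fix $\theta\le1/4$ with $\theta^{-1/4}\ge2C_0$. There are $r_1>0$ and $C$ such that, for large $n$, all $\nu\in\mathcal G_n$ and all $f$,

$$[f]_{\theta r}\le C_0[f]_r+C\max|Lf|,\qquad a\le r\le r_1.\tag{11}$$

Otherwise there would be counterexamples with $n\to\infty$, $r\to0$ and $C\to\infty$. Normalize them by $[f]_r=1$. As $[f]_{\theta r}\le\theta^{-2}$, we have $\max|Lf|\to0$. After subtraction of affine functions, Lemma 4 contradicts the choice of $C_0$. By (8) we may also assume that, for these $n$, $\nu$ and $r$, each point of $B_r$ is within $r/10$ of an atom.

Let $Lf=\operatorname{sign}g_n-\int\operatorname{sign}g_n\,d\nu_n$, so that

$$\int|g_n|\,d\nu_n=\int fs_n\,d\nu_n .$$

Lemma 5 and (11) give $[f]_r\le Cr^{-1/4}$ for $a\le r\le r_1$. By the density of the atoms, the slopes of the best affine approximations at consecutive radii $r$ and $\theta r\ge a$ differ by at most $Cr^{3/4}$. The slopes are therefore bounded. So on $B_{Ta}$ the function $f$ is within $Ca^{7/4}$ of an affine function and within $Ca$ of a constant. The moment conditions on $s_n$ now show that $a^{-d-2}\int|g_n|\,d\nu_n$ is $O(a^{-1/4})$ if $d=2$ and $O(a^{-1})$ if $d\ge3$. In either case

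$$a^{-d}\int|h_n(x/a)|\,\nu_n(dx)=o(T_n^{d-\beta}).\tag{12}$$

Suppose now that $N_n=\max|h_n|/\omega_n\to\infty$ along a subsequence. By the maximum principle on the neighbor graph, the values of $|h_n|$ on $\{|y|>T_n\}$ are dominated by its value at some neighbor of this set with $|y|\le T_n$. Such a neighbor has $|y|\ge T_n/2$, by (8) with $r_n=aT_n$. Hence there is a rescaled atom $y_n$ with $|y_n|\le T_n$ and $|h_n(y_n)|\ge2^{-\beta}N_n\omega_n(y_n)$. Put

$$t_n=1+|y_n|,\qquad G_n(y)=t_n^\beta h_n(t_ny)/N_n .$$

Then $|G_n(y)|\le t_n^\beta\omega_n(t_ny)$ and $|G_n(y_n/t_n)|\ge2^{-\beta}$. We apply Lemma 4 with $r_n=at_n$; the right-hand side belonging to $G_n$ is $t_n^{\beta+2}s_n/N_n$. Along a further subsequence one of three cases occurs, and in each the limit $G$ is not identically zero.

(i) *$t_n$ is bounded.* Then $G$ is harmonic on $\mathbb R^d$ and vanishes at infinity, which is impossible.

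(ii) *$t_n\to\infty$ and $t_n/T_n\to0$.* Then $G$ is harmonic off the origin and $|G(y)|\le|y|^{-\beta}$. Its spherical harmonic coefficients of degree $l$ are linear combinations of $r^l$ and $r^{2-d-l}$ (of $1$ and $\log r$ if $d=2$, $l=0$). Since $\beta$ is not an integer, the bounds as $r\to0$ and $r\to\infty$ force all of them to vanish.

(iii) *$t_n/T_n$ stays away from zero.* Then $G$ is continuous off the origin. By (12) and the vague convergence of the rescaled measures, $\int|G|\,dy=0$.

Each case is contradictory, so $|h_n|\le C\omega_n$. By Lemma 4 with $r_n=a$, each subsequence of $h_n$ has a limit point which solves $\Delta h=s$ and vanishes at infinity. There is only one such function. □

We can now prove the main results.

**PROOF OF THEOREM 1.** Take any $\nu_n\in\mathcal G_n$, and $r_n=a$. For the unsmoothed ranks, the assertion for $\nu_n$ is the convergence of the subgradients in (8).

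By (9), the rescaled functions $K_a*\phi_{\nu_n}$ converge with all derivatives, locally uniformly and up to constants, to $q$. Write $\hat R_\nu$ for the smoothed rank function of $\nu$. By convexity and the inverse function theorem, for large $n$ and $|z|\le T$, the point $u_z=\hat R_{\nu_n}(az)$ is the unique solution of

$$\nabla(K_a*\phi_{\nu_n})(u_z)=az,\tag{13}$$

and $(u_z-b_n)/a\to z$ uniformly, with all derivatives in $z$.

Since the sequence $\nu_n$ was arbitrary, these limits are uniform over $\mathcal G_n$. The theorem follows from the probability bound in Lemma 3 and, under (2), the Borel–Cantelli lemma. □

**PROOF OF THEOREM 2.** Let $\nu\in\mathcal G_n$ and $|z|\le T$, with $n$ large. Put $u_z=\hat R_\nu(az)$, $J_z=D^2(K_a*\phi_\nu)(u_z)$ and

$$s_z(x_i)=J_z^{-1}\frac1{|\Omega_i|}\int_{\Omega_i}\nabla K\Big(\frac{u_z-u}a\Big)du .$$

By (8), (9) and the preceding proof, $s_z$ vanishes outside $B_{Ca}$, and $s_z(ay)\to\nabla K(z-y)$ with all derivatives in $z$, uniformly in $y$, $z$ and $\nu$. The support of the integrand lies in $\Omega$, and $\nabla\phi_\nu=x_i$ on $\Omega_i$. Therefore

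$$\int s_z\,d\nu=0,\qquad\int s_z(x)x^{\mathsf T}\nu(dx)=a^{d+1}I.\tag{14}$$

Let $Lg_z=s_z$ with $\int g_z\,d\nu=0$, and put $h_z^\nu(y)=a^{-2}g_z(ay)$.

Now let $\nu$ move along a segment in $\mathcal G_n$. In the interior of the segment the atoms are fixed and have positive masses. By the inverse function theorem, $c$ (modulo constants) is a $C^1$ function of the parameter there, with $\dot\nu=(L\dot c)\nu$ and $\dot\phi_\nu=-\dot c_i$ on $\Omega_i$. Differentiating (13) and using the self-adjointness of $L$, we find

$$\frac{\dot u_z}a=a^{-d-2}\int\dot c\,s_z\,d\nu=a^{-d}\int h_z^\nu(x/a)\,\dot\nu(dx).\tag{15}$$

At the endpoints $u_z$ is continuous, by the stability inequality quoted in Lemma 3.

If $d=2$, subtract from each of $u_z$, $s_z$, $h_z^\nu$, $V(z-y)$ and $Z_n(z)$ its value at $z=0$, and keep the notation. In view of (14), Lemma 6 then applies in every dimension to the components of $\partial_z^\alpha s_z$, for each multi-index $\alpha$. It applies along any sequence $\nu_n\in\mathcal G_n$ and any convergent sequence of points $z$. Since $\Delta V=\nabla K$, the limit is $\partial_z^\alpha V(z-y)$. Thus for each $S$ there are $\varepsilon_n(S)\to0$ such that, for all $\nu\in\mathcal G_n$, $|z|\le T$ and rescaled atoms $y$,

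$$|\partial_z^\alpha h_z^\nu(y)-\partial_z^\alpha V(z-y)|\le e_n(y)\equiv\varepsilon_n(S)1_{\{|y|\le S\}}+C\omega_n(y)1_{\{|y|>S\}},\tag{16}$$

with $C$ independent of $S$.

With $u_z$ computed from $\mu_n$, consider

$$U_n(z)=k^{1/2}\Big[\frac{u_z}a\,1_{\{\mu_n\in\mathcal G_n\}}-\frac1k\sum_{i=1}^nV(z-X_i/a)\Big].$$

Replace $X_1$ by an independent copy $X_1'$. If both empirical measures belong to $\mathcal G_n$, so does the segment joining them. Then (15) and (16) show that $\partial^\alpha U_n(z)$ changes by at most

$$k^{-1/2}[e_n(X_1/a)+e_n(X_1'/a)].$$

In any case it changes by at most $Ck^{1/2}/a$. The inequality of Efron and Stein (1981) bounds the variance by $n/2$ times the mean squared change. Hence

$$\mathbb E|\partial^\alpha U_n(z)-\mathbb E\partial^\alpha U_n(z)|^2\le2a^{-d}\,\mathbb E\,e_n(X/a)^2+Cnka^{-2}\exp(-ck^{1/2}).$$

By (2) and (10), the right side tends to zero when first $n\to\infty$ and then $S\to\infty$. Integrate over $z\in B_T$, sum over $|\alpha|\le d$, and use Sobolev's embedding theorem. This gives $\sup_{|z|\le T}|U_n-\mathbb EU_n|\to0$ in probability. Since $\hat R_n$ is bounded, Lemma 3 and (2) allow us to drop the indicator. Thus, uniformly in $|z|\le T$,

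$$Z_n(z)=k^{-1/2}\sum_{i=1}^n\big[V(z-X_i/a)-\mathbb EV(z-X/a)\big]+o_{\mathbb P}(1).$$

The summands are independent and, after normalization, bounded by $Ck^{-1/2}$. We have $|\partial_z^\alpha V(z-y)|\le C\omega_n(y)$, and $a^{-d}\mu(a\,\cdot)$ tends vaguely to Lebesgue measure. So (10) shows that $a^{-d/2}\mathbb E|V(z-X/a)|\to0$, and that the covariances converge to $\int V(z-y)V(z'-y)^{\mathsf T}dy$. Lindeberg's theorem gives convergence of the finite-dimensional distributions. The variances of the derivatives of the sum up to order $d+1$ are bounded in the same way, which gives tightness. □

**PROOF OF THEOREM 3.** Put $\epsilon_i=Y_i-m(X_i)$ and

$$v_l(x)=\mathbb E\big(\epsilon_1^21_{\{|\epsilon_1|>l\}}\mid X_1=x\big),\qquad l=0,1,\dots$$

By the Lebesgue–Besicovitch differentiation theorem, after discarding a $\mu$-null set of points $x_0$ we may assume that $v_l(0)\to0$ as $l\to\infty$ and that, for all $l$,

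$$r^{-d}\int_{B_r}\big(|m-m(0)|^2+|v_l-v_l(0)|\big)\,d\mu\to0\quad\text{as }r\to0.\tag{17}$$

Let $z_i=X_i/a$ and $\rho_n(z)=[R_n^*(az)-R_n^*(0)]/a$, so that $K_i=K(\rho_n(z_i))$. As $\rho_n$ is a subgradient of a convex function, $e\cdot\rho_n(te)$ is nondecreasing in $t$ for each unit vector $e$. Theorem 1 therefore provides a $T$ such that, with probability tending to one, $K_i=0$ whenever $|z_i|>T$. It also gives $\max_i|K_i-K(z_i)|\to0$ in probability.

Let $p(z)=1$ for the local average and $p(z)=(1,z^{\mathsf T})^{\mathsf T}$ for the local linear estimate, and put

$$S_n=\frac1k\sum_iK_i\,p(z_i)p(z_i)^{\mathsf T}.$$

Then $S_n\to S=\int Kpp^{\mathsf T}dz$ in probability. Since $K$ is even, $e_1^{\mathsf T}S^{-1}p\equiv1$, where $e_1$ is the first unit vector. Moreover,

$$k^{1/2}(m_n-\tilde m_n)=e_1^{\mathsf T}S_n^{-1}\,k^{-1/2}\sum_iK_i\,p(z_i)\epsilon_i .$$

Given the $X$-sample, the $\epsilon_i$ are independent and centered. Replacing $K_i$ by $K(z_i)$ in the normalized sum causes an error whose conditional variance is

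$$o_{\mathbb P}(1)\cdot k^{-1}\sum_iv_0(X_i)1_{\{|z_i|\le T\}}=o_{\mathbb P}(1).$$

What remains is a sum of i.i.d. terms. By (17), its covariance tends to $v_0(0)\int K^2pp^{\mathsf T}dz$. Its Lindeberg sum has upper limit at most $Cv_l(0)$ for every $l$, and so tends to zero. This proves (3).

For (4), let $\bar K_n(z)=K(\mathbb E\rho_n(z))$. By Theorems 1 and 2, the monotone map $\mathbb E\rho_n$ tends locally uniformly to the identity. Hence $\bar K_n$ too vanishes outside $B_T$ for large $n$, and Theorem 2 gives

$$\max_i|K_i-\bar K_n(z_i)|=O_{\mathbb P}(k^{-1/2}).$$

We have $\tilde m_n-m(0)=e_1^{\mathsf T}S_n^{-1}Q_n$, where

$$Q_n=\frac1k\sum_iK_i\,p(z_i)[m(X_i)-m(0)].$$

Let $\bar S_n$ and $\bar Q_n$ be the expectations of $S_n$ and $Q_n$ after $K_i$ has been replaced by $\bar K_n(z_i)$. Then $\bar m_n-m(0)=e_1^{\mathsf T}\bar S_n^{-1}\bar Q_n$. The bound on the weights, (17) and Chebyshev's inequality yield

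$$S_n-\bar S_n=O_{\mathbb P}(k^{-1/2}),\qquad Q_n-\bar Q_n=o_{\mathbb P}(k^{-1/2}),\qquad\bar Q_n\to0 .$$

Hence $\tilde m_n-\bar m_n=o_{\mathbb P}(k^{-1/2})$, and (4) follows from (3). □

**PROOF OF THE COROLLARY.** Insert the Taylor expansion of $m$ into $Q_n$. If $m$ is differentiable at $0$, then

$$\tilde m_n-m(0)=a\,\nabla m(0)\cdot\int zK(z)\,dz+o_{\mathbb P}(a)=o_{\mathbb P}(a).$$

The local linear estimate reproduces affine functions. Under the second assumption it therefore satisfies

$$\tilde m_n-m(0)=\tfrac12a^2\int z^{\mathsf T}D^2m(0)z\,K(z)\,dz+o_{\mathbb P}(a^2).$$

Both assertions now follow from (3). □

**REMARK 1.** For $R_n$, the condition $na_n^d\to\infty$ in Theorem 1 cannot be weakened. If $k_n$ is bounded along a subsequence, $B_a$ contains no observation with probability bounded away from zero. On this event $M\psi_{\mu_n}(B_a)=0$, which by (M1) is incompatible with the asserted convergence.

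**REMARK 2.** An unbounded covariate may first be mapped into a ball by a fixed diffeomorphism. With this preliminary step, Theorem 3 covers every density on $\mathbb R^d$. Singular components and atoms of $\mu$ are permitted in all three theorems, but the conclusions concern regular points only. In contrast to the univariate theorem, nothing is claimed on the singular part.

**REMARK 3.** Theorem 2 and (4) describe the stochastic error, and give no rate for the bias. Both use the smoothed ranks. For the unsmoothed ranks and an arbitrary $m$, only the conditional centering in (3) has been established.
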